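\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\prop}{\mathrm{prop}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Exact budget balance and near-optimal equilibria in speed scaling scheduling with three or more players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the game of D\"urr, Je\.z and V\'asquez, in which the users of a speed scalable processor choose deadlines for their jobs and share the energy bill. Marginal cost sharing guarantees a pure Nash equilibrium, but may collect up to $\alpha$ times the bill, where $\alpha$ is the exponent of the power function. For $n\geq3$ players and any $\eps>0$, we construct a mechanism whose shares are positive and add up exactly to the bill. Pure Nash equilibria exist, and all of them are within a factor $1+\eps$ of the optimal social cost. Best response dynamics, with ties broken towards earlier deadlines, reach one in a number of rounds polynomial in $n$ and $1/\eps$. The mechanism reads messages from the fine position of the deadlines, and we do not claim that it runs in polynomial time. We also show that the result fails for two players, and that it fails for $\eps=0$: with non-negative shares and arbitrary numbers of players and release times, a mechanism that always has an optimal equilibrium cannot guarantee an overcharging factor below~$\alpha$.
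\end{abstract}

\paragraph{keywords}
scheduling, speed scaling, cost sharing, budget balance, price of anarchy.

\section{Introduction}

A processor that serves its users sooner has to run faster, and so consumes more energy. The speed scaling model of~\cite{YDS} captures this conflict by letting the power at speed $s$ be $s^\alpha$; see~\cite{Albers} for a survey of the resulting optimization problems.

D\"urr, Je\.z and V\'asquez~\cite{DJV} turned this model into a game. Every user picks a deadline for his job, the machine meets all deadlines with the least possible energy, and a mechanism divides the bill. A user weighs his share against his waiting time, according to a priority which the mechanism does not know. They showed that \emph{proportional} cost sharing, which bills each job for the energy spent on it, may have no pure Nash equilibrium. Under \emph{marginal} cost sharing every social optimum is an equilibrium, but the users may be charged up to $\alpha$ times the bill, and best response dynamics need not terminate. They left open how the social costs of different equilibria compare, and whether the difference calls for another mechanism. In a related game~\cite{DJV2}, where the users announce priorities and the job order is fixed, they gave a truthful mechanism that overcharges by a factor of at most $\alpha+1$. We know of no later improvement for the deadline game.

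Exact budget balance and existence of equilibria can be reconciled by known tools, since sharing a cost by the Shapley value yields a potential game~\cite{HM,KR,GMW}. The difficulty is to have efficient equilibria as well. In other models, budget balance is known to conflict with efficiency~\cite{Holmstrom,Moulin10}. In particular, Moulin~\cite{Moulin10} considers a convex cost of the total demand, and obtains efficiency with an imbalance that vanishes for power functions as the number of users grows, by a rule that may pay some users. Legros and Matthews~\cite{LM} approach efficiency in budget balanced partnerships with known preferences, using mixed equilibria and large liabilities.

In this paper we remove the overcharge at an arbitrarily small loss of efficiency. For at least three players, Theorem~\ref{thm:main} gives an exactly budget balanced mechanism with positive shares, in which pure equilibria exist and \emph{every} one of them is within a factor $1+\eps$ of the optimum. With a fixed rule for breaking ties, the players reach an equilibrium in polynomially many rounds of best responses, each knowing only his own priority. Two lower bounds complement this result. If the optimum itself has to be an equilibrium in all instances and nobody may be paid, then the factor $\alpha$ of~\cite{DJV} cannot be improved (Theorem~\ref{thm:alpha}). For two players, the overcharge and the loss of efficiency cannot both be arbitrarily small (Theorem~\ref{thm:two}).

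Our mechanism borrows from implementation theory. Eliciting preferences at tiny stakes, cutting a decision into many small pieces that are voted on, and fining the first dissenter are ideas of Abreu and Matsushima~\cite{AM}. Making a player match the announcement of his neighbor is in the spirit of~\cite{Varian}, and giving incentives to the players one after the other is in the spirit of~\cite{Winter}. The theorem of~\cite{AM} does not apply here, because its designer receives messages and chooses the outcome by a lottery. Our regulator cannot choose any deadline and has no separate channel for messages. He can only divide the bill, and every message hidden in a deadline changes that bill.

\section{The model}

There are $n$ players. The job of player $i$ has a public workload $w_i>0$, a public release time $r_i\geq0$ and a private priority $p_i>0$. The player chooses a deadline $d_i>r_i$, or equivalently a \emph{span} $\ell_i=d_i-r_i>0$. We call $[r_i,d_i]$ the \emph{window} of the job. The regulator runs the jobs preemptively within their windows, at a speed $s(t)$ that minimizes the energy $\int s(t)^\alpha\,\mathrm{d}t$. Here $\alpha>1$ is a fixed constant, typically in $[2,3]$. We write $E(\ell)$ for the minimum energy, and $\prop_i(\ell)$ for the part of it spent on job $i$, which is the proportional cost share.

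A \emph{mechanism} assigns to player $i$ a share $b_i(\ell)$, which may depend on $w$ and $r$ but not on $p$. The player minimizes his \emph{penalty} $p_i\ell_i+b_i(\ell)$. The \emph{social cost} is
\[
 \Phi_p(\ell)=\sum_i p_i\ell_i+E(\ell),
\]
and $\OPT(p)$ is its minimum. This is the effective social cost of~\cite{DJV}; when the shares add up to $E(\ell)$, it is also the sum of the penalties. Replacing the waiting cost $p_i\ell_i$ by $p_id_i$ adds non-negative constants, and all our results remain valid.

We are interested in the following properties of a mechanism.
\begin{description}
\item[budget balance] It is $c$-budget balanced if $E(\ell)\leq\sum_ib_i(\ell)\leq cE(\ell)$ for every profile $\ell$, and exactly budget balanced if this holds with $c=1$.
\item[no subsidies] All shares are non-negative for every profile.
\item[existence and quality of equilibria] For all priorities there is a profile in which no player can lower his penalty on his own, and such profiles have small social cost. Throughout, \emph{equilibrium} means pure Nash equilibrium.
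\item[convergence] In \emph{best response dynamics} the players move one at a time in an arbitrary order, and the mover switches to his earliest best response. A \emph{round} is a stretch of moves in which everybody moves at least once. An equilibrium should be reached after few rounds.
\end{description}

By convexity, every job runs at constant speed in an optimal schedule. Hence $E(\ell)$ is the minimum of $\sum_iw_i^\alpha t_i^{1-\alpha}$ over all feasible durations $t_i$. Durations are feasible if and only if, for every interval $[a,b]$, the jobs whose windows lie in $[a,b]$ have total duration at most $b-a$~\cite{Horn}.

\begin{fact}\label{fact:E}
The function $E$ is non-increasing, and it satisfies
\begin{gather}
 E(\ell')\leq\lambda^{1-\alpha}E(\ell)\qquad\text{if $0<\lambda\leq1$ and $\ell'\geq\lambda\ell$},\label{eq:scale}\\
 \max_i w_i^\alpha\ell_i^{1-\alpha}\leq E(\ell)\leq n^\alpha\max_i w_i^\alpha\ell_i^{1-\alpha}.\label{eq:max}
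\end{gather}
In particular $E$ is continuous, and the sublevel sets of $\Phi_p$ are compact.
\end{fact}
\begin{proof}
Monotonicity is clear. If $[r_i,r_i+\lambda\ell_i]\subseteq[a,b]$, then $[r_i,r_i+\ell_i]\subseteq[a,a+(b-a)/\lambda]$. So if the durations $t$ are feasible for $\ell$, then $\lambda t$ is feasible for $\lambda\ell$, which gives~\eqref{eq:scale}. For~\eqref{eq:max}, note that feasible durations satisfy $t_i\leq\ell_i$, and that the durations $\ell_i/n$ are feasible.
\end{proof}

We study two mechanisms. \textsc{Rebated Cost Sharing} is a simple correction of the marginal scheme, and \textsc{Voted Cost Sharing} gives our main result.

\section{Rebated cost sharing}

The marginal cost share of player $i$ is $M_i(\ell)=E(\ell)-E(\ell_{-i})$, where $E(\ell_{-i})$ is the minimum energy without job $i$. Theorem~3 of~\cite{DJV}, whose proof needs only $\alpha>1$, states that $\prop_i\leq M_i\leq\alpha\prop_i$. Since also $M_i\leq E$, the surplus $\Sigma=\sum_iM_i-E$ satisfies
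\[
 0\leq\Sigma\leq(\min\{\alpha,n\}-1)E.
\]
\textsc{Rebated Cost Sharing} returns the surplus in equal parts, that is, $b_i=M_i-\Sigma/n$. In cooperative game theory this rule is known as the equal allocation of non-separable costs~\cite{Moulin85}.

\begin{theorem}\label{thm:rebate}
\textsc{Rebated Cost Sharing} is exactly budget balanced, and always admits an equilibrium of social cost at most $\frac{n}{n+1-\min\{\alpha,n\}}\OPT(p)$.
\end{theorem}
\begin{proof}
Budget balance holds by definition. We have $b_i=E(\ell)-\Sigma(\ell)/n-E(\ell_{-i})$, and the last term does not depend on $\ell_i$. So a unilateral move changes the penalty of the mover and the function $\Psi=\Phi_p-\Sigma/n$ by the same amount. Let $\lambda=(n+1-\min\{\alpha,n\})/n>0$. Then $\lambda\Phi_p\leq\Psi\leq\Phi_p$, so by Fact~\ref{fact:E} the continuous function $\Psi$ has a minimizer $\ell$. It is an equilibrium, and $\lambda\Phi_p(\ell)\leq\Psi(\ell)\leq\OPT(p)$.
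\end{proof}

For $n\leq2$ these shares are non-negative, but for $n\geq3$ a player with a tiny job may be paid. Moreover, the bound concerns only one equilibrium, and it is close to $1$ only for large $n$.

\section{Voted cost sharing}

The mechanism of this section has none of these three drawbacks.

\begin{theorem}\label{thm:main}
Let $n\geq3$ and $0<\eps\leq1$. For all workloads and release times there is a mechanism with the following properties, whatever the priorities are.
\begin{enumerate}
\item In every profile $\ell$ the shares are positive and add up to $E(\ell)$.
\item Earliest best responses always exist. From any profile, best response dynamics reach an equilibrium within $\lceil24n^2(2n^3)^\alpha/\eps\rceil$ rounds.
\item Every equilibrium $\ell$ satisfies $\Phi_p(\ell)\leq(1+\eps)\OPT(p)$, and $|b_i(\ell)-\prop_i(\ell)|\leq\eps E(\ell)$ for all~$i$.
\item The equilibrium is unique, unless some priority belongs to a fixed countable set.
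\end{enumerate}
\end{theorem}

The idea is as follows. The fine position of a span encodes a message, and a small fee makes each player report his rounded priority in it. The next player repeats this report, and everybody votes for the vector of repeated reports. The vote selects a nearly optimal plan, which no single player can alter once the vote is unanimous. A player who alone departs from the plan pays almost the whole bill, so he faces almost the incentives of marginal cost sharing.

Player indices are taken modulo $n$. We use the constants
\[
 B=(2n^3)^\alpha,\quad K=\lceil24n^2B/\eps\rceil,\quad L=K-8n,\quad
 \delta=\frac{8n}{K},\quad \eta=\frac{1}{2^{\alpha+3}K},\quad\gamma=1+\eta.
\]
As $\delta\leq\eps/(3nB)$ and $B\geq27\cdot2^\alpha$, we have
\begin{equation}\label{eq:delta}
 (2B+1)\delta<1/n\qquad\text{and}\qquad(2^{\alpha+2}+3)\delta<\eps/3.
\end{equation}

\subsection{Definition of the mechanism}

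\paragraph{Levels.}
The \emph{level} $x_i$ of a span $\ell_i$ is the largest integer power of $\gamma$ not exceeding $\ell_i$, and $[x_i,\gamma x_i)$ is its \emph{block}. For a profile with levels $x$, the \emph{rounded bill} is $U=E(x)$. By Fact~\ref{fact:E}, every profile $\ell'$ with levels $x$ satisfies
\begin{equation}\label{eq:round}
 (1-\alpha\eta)U\leq E(\ell')\leq U.
\end{equation}

\paragraph{Messages.}
A \emph{label} of player $i$ consists of an integer $e_i$, his \emph{echo}, and a sequence of $L$ vectors from $\Z^n$, his \emph{ballots}. A label of player~2 has one more entry, a \emph{guess} $g$, which ranges over the countably many codewords of player~1 defined below. So every player has countably many labels, and we fix an enumeration of them.

In each block $[x_i,\gamma x_i)$ we choose pairwise disjoint closed intervals, called \emph{slots}, one for each label, arranged from left to right in the order of the enumeration. Each slot has a positive length of at most $\eta w_i^\alpha x_i^{1-\alpha}/2$. For $m\in\Z$ let
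\[
 u_m=\frac13\sum_{j>m}2^{-|j|}\in(0,1),\qquad
 \pi_m=\frac13\sum_{j\leq m}\gamma^j2^{-|j|}\in(0,2).
\]
In a slot $[a,a+\sigma]$, the points $a+\sigma u_m$ are \emph{codewords}. Such a codeword carries the label of the slot, the \emph{report} $m$, and the \emph{fee} $\sigma\pi_m$. Any other span is given the first label, report $0$ and fee~$0$. By~\eqref{eq:max}, every fee is at most $\eta U$.

Let $m_i$ be the report of player $i$. He is \emph{faulty} if $\ell_i$ is not a codeword or if $e_i\neq m_{i-1}$. In addition, player~2 is faulty if $\ell_1$ is a codeword and $g\neq\ell_1$. The \emph{record} is the vector $(e_2,\ldots,e_n,e_1)$; when nobody is faulty, it equals $(m_1,\ldots,m_n)$. A ballot is \emph{wrong} if it differs from the record. If $k$ is the smallest index of a wrong ballot of any player, then the players whose $k$-th ballot is wrong are the \emph{dissenters}. If no ballot is wrong, there are no dissenters.

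\paragraph{Plans.}
For $v\in\Z^n$, let $q_i=\gamma^{v_i}$, and fix a \emph{plan} $y=y(v)$ that minimizes $\Phi_q$ among the profiles consisting of integer powers of $\gamma$. It exists by Fact~\ref{fact:E}. Rounding up an optimal profile shows that
\begin{equation}\label{eq:plan}
 \Phi_q(y)\leq\gamma\OPT(q).
\end{equation}
Let $\ell(v)$ be the unique profile with levels $y(v)$ and reports $v$ in which nobody is faulty and all ballots equal $v$.

With respect to $v$, player $i$ is \emph{late} if $x_i>y_i$, \emph{early} if $x_i<y_i$, and \emph{on time} otherwise. We define non-negative fractions $\beta_i(x,v)$ that add up to $1$.
\begin{itemize}
\item If some player is late, the late players have equal fractions and the others have fraction $0$.
\item Otherwise, if some player is early, the early player of smallest index has fraction $1$.
\item If all players are on time, then
\[
 \beta_i(x,v)=\Bigl(1-\frac\eps2\Bigr)\frac{\prop_i(\ell(v))}{E(\ell(v))}+\frac{\eps}{2n}\leq1-\frac\eps3.
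\]
\end{itemize}

\paragraph{Charges.}
The rounded bill is cut into $K$ \emph{tokens}, each worth $U/K$. The share of a player is the net amount he pays under the following rules.
\begin{description}
\item[Base charge:] Every player pays $8$ tokens.
\item[Vote:] The other tokens are numbered $1,\ldots,L$. If at least $n-1$ players have the same $k$-th ballot $v$, then player $i$ pays the fraction $\beta_i(x,v)$ of token $k$. Such a $v$ is unique as $n\geq3$. If there is none, the token is split evenly.
\item[Transfers:] Player $i$ pays to player $i+1$ his fee, plus $5$ tokens if he is faulty, plus $2$ tokens if he is a dissenter.
\item[Corrections:] If $\ell_1$ is not a codeword, let $\hat\ell_1=\ell_1$. Otherwise let $\hat\ell_1=g$ if $g$ has level $x_1$, and $\hat\ell_1=x_1$ if not. Put
\[
 R=E(\hat\ell_1,\ell_{-1})-E(\hat\ell_1,x_{-1}).
\]
We add $R$ to the share of player~1, and $E(\ell)-U-R$ to the share of player~2.
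\end{description}
The corrections settle the difference between the true and the rounded bill. The guess of player~2 will ensure that they do not distort anybody's report.

\subsection{Bounding the charges}

\begin{lemma}\label{lem:charge}
The shares are positive and add up to $E(\ell)$. The net contribution of fees and corrections to any share is at most $1/8$ of a token in absolute value. If $n-1$ players have all their ballots equal to $v$, then $|b_i(\ell)-\beta_i(x,v)U|\leq\delta U$ for every player $i$.
\end{lemma}
\begin{proof}
The base charge and the vote collect $U$, the transfers cancel, and the corrections add up to $E(\ell)-U$. By~\eqref{eq:round}, both $R$ and $E(\ell)-U$ lie in $[-\alpha\eta U,0]$, so each correction is at most $\alpha\eta U$ in absolute value. Together with the fees this gives at most $(\alpha+1)\eta U\leq2^\alpha\eta U=U/(8K)$.

Apart from fees, a player transfers at most $7$ tokens and receives at most $7$. Hence everything except the vote costs him some number $\xi\in(0,16)$ of tokens, and his share is positive. Under the last assumption of the lemma, $b_i/U=(L\beta_i+\xi)/K=\beta_i+(\xi-8n\beta_i)/K$, and $|\xi-8n\beta_i|\leq8n$.
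\end{proof}

This proves part~1 of Theorem~\ref{thm:main}. In particular, no share exceeds $E(\ell)$.

\subsection{Best responses}

We first determine the message of a best response, and then its level.

\begin{lemma}\label{lem:message}
For any spans of the other players, the set of best responses of player $i$ is finite and non-empty. When he plays one of them, he is neither faulty nor a dissenter, and his report satisfies
\begin{equation}\label{eq:truth}
 \gamma^{m_i}\leq p_i\leq\gamma^{m_i+1}.
\end{equation}
The earliest best response has report $\lfloor\log_\gamma p_i\rfloor$.
\end{lemma}
\begin{proof}
Call a block of player $i$ \emph{sensible} if $p_ix_i\leq2^\alpha U$. If $\ell_i$ lies in any other block, then by~\eqref{eq:scale} the span $\ell_i/2$ has penalty at most $p_i\ell_i/2+2^{\alpha-1}E(\ell)<p_i\ell_i$, so it is strictly better. All blocks of small enough level are sensible by~\eqref{eq:max}. Repeated halving therefore leads to a sensible block.

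Within a sensible block the waiting cost varies by at most $\eta p_ix_i$, which is at most $1/8$ of a token. Fees and corrections vary by at most $1/4$ of a token. So a move within the block is strictly profitable if it saves at least one token in the remaining charges. We distinguish three cases for a span in a sensible block.

\begin{description}
\item[Player $i$ is faulty:] Let him switch to a codeword with the same level and ballots at which he is not faulty. He saves $5$ tokens, and the vote is unchanged. The record may change, so he may become a dissenter and player $i-1$ may cease to be one. This costs him at most $4$ tokens. Whether player $i-1$ is faulty depends only on $\ell_{i-1}$ and $\ell_{i-2}$, and these do not change since $n\geq3$. The move is strictly profitable.

\item[Player $i$ is a dissenter but not faulty:] Let $k$ be the smallest index of a wrong ballot of another player, or $k=L$ if there is none. Let player $i$ replace his first $k$ ballots by the record, keeping his level, his report and the rest of his label. He is then neither faulty nor a dissenter, and saves $2$ tokens. On the tokens before $k$ the other players are unanimous, and on those after $k$ no ballot changes. So the vote costs him at most one more token. If player $i-1$ was a dissenter, then his $k$-th ballot is wrong and he remains a dissenter. The move is strictly profitable.

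\item[Player $i$ is neither:] Call such codewords \emph{clean}. Whether a codeword is clean depends only on its label. The correction of player $i$ is the same for all clean codewords of the block. Indeed, for $i=1$ the value $\hat\ell_1$ is the same for all of them. For $i=2$ we have $\hat\ell_1=\ell_1$, so his correction is $E(\ell_1,x_{-1})-U$. The other players have no correction.

Hence, up to a constant, the penalty at a clean codeword $a+\sigma u_m$ is
\[
 F+p_ia+\sigma\varphi(m),\qquad\text{where }\varphi(m)=p_iu_m+\pi_m,
\]
and where $F$, the net amount paid in tokens, depends only on the label. Moreover $F$ takes finitely many values, because a winning ballot is always cast by some other player as well. We have
\[
 \varphi(m)-\varphi(m-1)=\tfrac13\,2^{-|m|}(\gamma^m-p_i).
\]
So the minimizers of $\varphi$ are the one or two reports satisfying~\eqref{eq:truth}. Since $\varphi(m)\to p_i$ as $m\to-\infty$, the minimum of $p_ia+\sigma\varphi(m)$ lies in $[p_ia,p_i(a+\sigma)]$. Among the clean slots with a given value of $F$, the leftmost one is therefore strictly the best.
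\end{description}

Thus each sensible block contains a finite set of clean codewords satisfying~\eqref{eq:truth}, such that every other span in the block is strictly worse than one of them. By the proof of Lemma~\ref{lem:charge} a share is at least half a token, so the penalty is at least $p_ix_i+w_i^\alpha x_i^{1-\alpha}/(2K)$. Only finitely many blocks therefore contain a penalty below a given bound, and all claims but the last follow. For the last one, if two reports minimize $\varphi$, then they are equally good in the same slot, and the larger one gives the earlier codeword.
\end{proof}

\begin{lemma}\label{lem:level}
Let $v\in\Z^n$ and $q_j=\gamma^{v_j}$ satisfy $q_j\leq p_j\leq\gamma q_j$ for all $j$, and let $h$ be a player who maximizes $w_hq_h^{1-1/\alpha}$. Consider a profile in which player $i$ plays a best response, and all ballots of the other players equal $v$. Then the following holds with respect to $v$.
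\begin{enumerate}
\item[(a)] If $i=h$, or if $h$ is not late, then $i$ is not late.
\item[(b)] If nobody is late and all players $j<i$ are on time, then $i$ is on time.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $y=y(v)$. Replacing $y_i$ by $y_i/\gamma$ does not decrease $\Phi_q$. With~\eqref{eq:scale} this gives $\eta q_iy_i\leq(\gamma^\alpha-\gamma)E(y)\leq2^\alpha\eta E(y)$. It follows that
\begin{equation}\label{eq:wait}
 p_iy_i\leq2^{\alpha+1}E(y)
\end{equation}
and that $(p_i-q_i)y_i\leq\delta E(y)$. Replacing $y_i$ by $x_i$ does not decrease $\Phi_q$ either, so
\begin{equation}\label{eq:local}
 p_i(x_i-y_i)+E(x_i,y_{-i})\geq(1-\delta)E(y).
\end{equation}

Suppose that $x_i\neq y_i$, and let player $i$ switch to the span $y_i$. Put $U'=E(y_i,x_{-i})$, and let $\beta$ and $\beta'$ be his fractions before and after the move. Lemma~\ref{lem:charge} applies to both profiles, so his penalty decreases by at least
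\[
 \Gamma=p_i(x_i-y_i)+(\beta-\delta)U-(\beta'+\delta)U'.
\]
We show that $\Gamma>0$ if (a) or (b) fails, which is a contradiction. Let $D=p_i|x_i-y_i|$.

\begin{description}
\item[(a) fails, and all others are on time:] Here $\beta=1$, $\beta'\leq1-\eps/3$ and $U=E(x_i,y_{-i})\leq E(y)=U'$. By~\eqref{eq:local} and~\eqref{eq:delta}, $\Gamma\geq(\eps/3-3\delta)E(y)>0$.

\item[(a) fails, and another player is not on time:] Here $\beta\geq1/n$ and $\beta'=0$, and we need an upper bound on $U'$. Put $Y=\Phi_q(y)$, $Z=w_hq_h^{1-1/\alpha}$ and $t_j=w_jq_j^{-1/\alpha}$. Then $q_jt_j=w_j^\alpha t_j^{1-\alpha}\leq Z$, with equality for $j=h$. The durations $t_j$ are feasible for the spans $nt_j$, so~\eqref{eq:plan} gives $Y\leq\gamma n(n+1)Z\leq2n^2Z$.

If $i=h$, then $p_ix_i+U\geq q_hx_h+w_h^\alpha x_h^{1-\alpha}\geq Z$, as one sees by comparing $x_h$ with $t_h$. If $h$ is not late, then $x_h\leq y_h\leq Y/q_h$, and so $U\geq w_h^\alpha x_h^{1-\alpha}\geq Z^\alpha Y^{1-\alpha}$. In both cases $E(y)\leq Y\leq(2n^2)^\alpha(p_ix_i+U)$. By~\eqref{eq:max},
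\[
 U'\leq n^\alpha\max\{U,E(y)\}\leq B(p_ix_i+U).
\]
If $x_i\geq2y_i$, this implies $U'\leq2B(D+U)$. If $x_i<2y_i$, the same bound holds because $U'\leq2^{\alpha-1}U$ by~\eqref{eq:scale}. Using~\eqref{eq:delta} we obtain
\[
 \Gamma\geq D+(1/n-\delta)U-2B\delta(D+U)>0.
\]

\item[(b) fails:] Here $\beta=1$ and $U'\leq U$. After the move, either another player is early and $\beta'=0$, or everybody is on time. In both cases $\beta'U'\leq(1-\eps/3)E(y)$. As nobody is late, \eqref{eq:local} gives $U\geq E(x_i,y_{-i})\geq D+(1-\delta)E(y)$. Therefore
\[
 \Gamma\geq-D+(1-2\delta)U-(1-\eps/3)E(y)\geq(\eps/3-3\delta)E(y)-2\delta D.
\]
This is positive by $D\leq p_iy_i$, \eqref{eq:wait} and~\eqref{eq:delta}.\qedhere
\end{description}
\end{proof}

\subsection{Convergence takes polynomially many rounds}

We prove part~2 of Theorem~\ref{thm:main}. The dynamics are well defined by Lemma~\ref{lem:message}. Consider any infinite sequence of rounds, and let $v_i=\lfloor\log_\gamma p_i\rfloor$. Each statement below holds at all times from the end of the indicated round on.

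\begin{description}
\item[Round $1$:] The reports are $v$, by Lemma~\ref{lem:message}.
\item[Round $2$:] The record is $v$, because a player who has just moved is not faulty.
\item[Round $k+2$, for $1\leq k\leq L$:] The first $k$ ballots of all players equal $v$. Indeed, after any move in round $k+2$ or later, no ballot of index less than $k$ is wrong, by induction. The mover is not a dissenter, so his $k$-th ballot is $v$.
\item[Round $L+3$:] The player $h$ of Lemma~\ref{lem:level} is not late, by part~(a) of that lemma.
\item[Round $L+4$:] Nobody is late, again by part~(a).
\item[Round $L+4+i$, for $1\leq i\leq n$:] Players $1,\ldots,i$ are on time, by part~(b) and induction.
\end{description}

The span of player~1 is fixed after round $L+5$, so the guess of player~2 is correct after round $L+6$. Hence after $L+n+4\leq K$ rounds the profile is $\ell(v)$, and it never changes again. Since all players keep making best responses, it is an equilibrium.

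\subsection{Quality of equilibria}

It remains to prove parts~3 and~4. Let $\ell$ be any equilibrium, let $v$ be its vector of reports, and put $q_i=\gamma^{v_i}$ and $y=y(v)$. By Lemma~\ref{lem:message} we have $q\leq p\leq\gamma q$, nobody is faulty, and there is no dissenter. So all ballots equal $v$. Lemma~\ref{lem:level} shows in turn that $h$ is not late, that nobody is late, and that players $1,\ldots,n$ are on time. Thus $\ell=\ell(v)$. If no priority is an integer power of $\gamma$, then~\eqref{eq:truth} determines $v$, which proves part~4.

From $y\leq\ell\leq\gamma y$ and~\eqref{eq:plan} we get
\[
 \Phi_p(\ell)\leq\gamma^2\Phi_q(y)\leq\gamma^3\OPT(q)\leq\gamma^3\OPT(p)\leq(1+\eps)\OPT(p).
\]
Finally, $b_i/E(\ell)$ differs from $b_i/U$ by at most $\alpha\eta\leq\delta$, by~\eqref{eq:round} and $0<b_i\leq E(\ell)$. The latter ratio differs from $\beta_i(y,v)$ by at most $\delta$, and $\beta_i(y,v)$ differs from $\prop_i(\ell)/E(\ell)$ by at most $\eps/2$. As $2\delta+\eps/2\leq\eps$, the proof of Theorem~\ref{thm:main} is complete.

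\section{Lower bounds}

We now show that Theorem~\ref{thm:main} needs both $\eps>0$ and $n\geq3$. Neither lower bound assumes any continuity or symmetry of the mechanism.

\subsection{Exact optimality requires overcharging}

\begin{theorem}\label{thm:alpha}
For every $c<\alpha$ there is a set of jobs, given by workloads and release times, for which no mechanism has all of the following properties: it is $c$-budget balanced, its shares are non-negative, and for all priorities some social optimum is an equilibrium.
\end{theorem}

Marginal cost sharing has these properties for $c=\alpha$~\cite{DJV}, so the bound is tight.

In this subsection profiles are written as vectors of deadlines. We construct a profile in which nearly all the energy is spent on short jobs. For each short job there are priorities under which the unique optimum postpones just this job to the very end. Its owner must not want to return, which forces a high charge for him in the original profile.

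We certify optimality by Lagrangian relaxation. Let $\theta(t)\geq0$ be an integrable \emph{price} of machine time. An \emph{option} of job $i$ is a deadline $C$ together with a set $A\subseteq[r_i,C]$ of measure $|A|>0$. Its cost is
\[
 J_i(C,A)=p_i(C-r_i)+w_i^\alpha|A|^{1-\alpha}+\int_A\theta.
\]

\begin{lemma}\label{lem:price}
Suppose that every job $i$ has a cheapest option $(d_i,A_i)$, and that all its cheapest options have deadline $d_i$. If the sets $A_i$ are disjoint and cover $\{\theta>0\}$, up to null sets, then $d$ is the unique social optimum.
\end{lemma}
\begin{proof}
Let $d'\neq d$, and let $A'_i$ be the set of times at which job $i$ runs in an optimal schedule for $d'$. Then
\[
 \Phi_p(d')\geq\sum_iJ_i(d'_i,A'_i)-\int\theta>\sum_iJ_i(d_i,A_i)-\int\theta\geq\Phi_p(d).\qedhere
\]
\end{proof}

For a speed $s>0$ let $\rho(s)=(\alpha-1)s^\alpha$. Differentiation shows that
\begin{equation}\label{eq:tangent}
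 w^\alpha a^{1-\alpha}+\rho(s)a\geq\alpha ws^{\alpha-1}\qquad\text{for all }a>0,
\end{equation}
with equality only at $a=w/s$. Consequently, for every $s>0$,
\begin{equation}\label{eq:option}
 J_i(C,A)\geq\alpha w_is^{\alpha-1}-G(C),\qquad\text{where}\quad
 G(C)=\int_{r_i}^C\bigl((\rho(s)-\theta(t))^+-p_i\bigr)\,\mathrm{d}t.
\end{equation}
Equality holds if and only if $|A|=w_i/s$ and, up to null sets, $A$ contains all times in $[r_i,C]$ of price below $\rho(s)$ and no time of price above $\rho(s)$.

\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
Choose $\mu\in(0,1/4)$ so small that $\lambda=\alpha(1-3\mu)^{\alpha-1}$ satisfies $(1-\mu)\lambda>c$. Put
\[
 \rho_0=\rho(1-\mu),\qquad\Delta=\frac{\rho_0-\rho(1-2\mu)}2,\qquad H=2+\frac{4\alpha}\Delta,
\]
and define $S$ by $\rho(S)=(H+2)\rho_0$. Next choose an integer $N$ with
\begin{equation}\label{eq:N}
 N(1-\mu)\lambda>c(N+S^\alpha H),
\end{equation}
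and let $T=N+H$. Last, choose a sufficiently small $\tau>0$ such that $(1-\mu)/\tau$ is an integer. Asymptotic notation refers to $\tau\to0$ with all earlier parameters fixed.

We describe the jobs together with their windows in a profile $d$. For $k=1,\ldots,N$, the interval $[k-1,k-\mu]$ is tiled by the windows of \emph{short} jobs, each of span $\tau$ and workload $\tau$. They belong to \emph{period} $k$, as does a \emph{long} job with window $[k-1,k]$ and workload $\mu(1-\mu)$. A \emph{final} job has window $[N,T]$ and workload $SH$. Run the long job of period $k$ in $[k-\mu,k]$, and every other job throughout its window. This shows that $E(d)\leq N+S^\alpha H$.

Fix a short job $j$. Let $p_j=\lambda\tau/(T-r_j)$, and define $t_j$ by $\rho(\tau/t_j)=p_j$. Then $p_j=\Theta(\tau)$ and $t_j=\Theta(\tau^{1-1/\alpha})$; these and all later estimates are uniform in $j$. Let $d'$ arise from $d$ by changing the deadline of $j$ to $T+t_j$. We claim that the other priorities can be chosen so that $d'$ is the unique social optimum.

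The claim implies the theorem. Indeed, for a mechanism with the three properties, $d'$ is then an equilibrium. Player $j$ does not gain by moving to $d_j=r_j+\tau$, so
\[
 b_j(d)\geq b_j(d')+p_j(T+t_j-r_j-\tau)\geq\lambda\tau.
\]
The value $b_j(d)$ does not depend on the priorities. Summing over all short jobs, and using that the other shares are non-negative, we get $\sum_ib_i(d)\geq N(1-\mu)\lambda>cE(d)$ by~\eqref{eq:N}.

To prove the claim, modify the schedule above: job $j$ runs in $[T,T+t_j]$, and the long job of its period also uses the vacated window. Let $s_k$ be the resulting speed of the long job of period $k$, and $\rho_k=\rho(s_k)$. Then $\rho_0-O(\tau)\leq\rho_k\leq\rho_0$. Put $\Delta_k=(1+1/k)\Delta/2$ and $T'=T+p_j/\rho_0<T+t_j$. We use the prices
\[
 \theta(t)=\begin{cases}
 \rho_k&\text{if }k-1\leq t<k-\mu/2,\ 1\leq k\leq N,\\
 \rho_k-\Delta_k&\text{if }k-\mu/2\leq t<k,\ 1\leq k\leq N,\\
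 \rho_0\min\{1,(T'-t)^+\}&\text{if }t\geq N.
 \end{cases}
\]
Note that $\theta(T)=p_j$, and that for all $t\geq0$
\begin{equation}\label{eq:floor}
 \theta(t)\geq\rho(1-2\mu)\min\{1,(T'-t)^+\}.
\end{equation}
The schedule is busy whenever the price is positive. We now give the priorities, and check for each job that its option in the schedule satisfies the hypothesis of Lemma~\ref{lem:price}.

\begin{description}
\item[Short jobs of period $k$, other than $j$:] The priority is $\alpha-1-\rho_k\geq\alpha-1-\rho_0>0$, so the scheduled option costs $\alpha\tau$. Apply~\eqref{eq:option} with $s=1$. For $C\leq k-\mu/2$ we have $G(C)=0$, so the cost is at least $\alpha\tau$, with equality only for the scheduled option. For larger $C$, the waiting cost alone is at least $(\alpha-1-\rho_0)\mu/2>\alpha\tau$.

\item[Long job of period $k$:] The priority is $\bar p=\mu(\Delta_k+\Delta_{k+1})/4$. The scheduled option attains equality in~\eqref{eq:option} with $s=s_k$. On $[k-1,k]$ the function $G$ is convex, with $G(k-1)=0$ and $G(k)=\mu\Delta_k/2-\bar p>0$. Hence $G(C)<G(k)$ for $C<k$.

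For $k<C\leq T-1$, the intervals $[k'-\mu/2,k')$ with $k<k'\leq N$ fill at most a fraction $\mu/2$ of $[k,C]$. Therefore
\[
 G(C)-G(k)\leq(C-k)\bigl(\mu\Delta_{k+1}/2+O(\tau)-\bar p\bigr)<0.
\]
For $C>T-1$, the waiting cost is at least $(H-1)\mu\Delta/4>\alpha\mu$, whereas the scheduled option costs $\alpha\mu(1-\mu)s_k^{\alpha-1}-G(k)<\alpha\mu$.

\item[Final job:] The priority is $\rho(S)-p_j>\rho_0$, and all prices are at most $\rho_0$. Consider an option $(C,A)$ with $a=|A|<C-N$. Replacing it by $(N+a,[N,N+a])$ raises the price paid by at most $\rho_0(C-N-a)$, and saves more in waiting cost. So only options of the latter form matter. The derivative of their cost in $a$ is
\[
 \rho(S)\bigl(1-(H/a)^\alpha\bigr)+\theta(N+a)-\theta(T).
\]
We have $|\theta(N+a)-\theta(T)|\leq\rho_0\min\{1,|a-H|\}$, while
\[
 |1-(H/a)^\alpha|\geq\frac{|a-H|}a\geq\frac{\min\{1,|a-H|\}}{H+1}.
\]
Since $\rho(S)=(H+2)\rho_0$, the derivative has the sign of $a-H$. So $a=H$ is the unique minimizer.

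\item[Job $j$:] Apply~\eqref{eq:option} with $s=\tau/t_j$, so that $\rho(s)=p_j$. For $C\geq T'$ the function $G$ is constant, and equality holds exactly when $A=[T,C]$ and $|A|=t_j$. This is the scheduled option. Its cost is $p_j(T-r_j)+W$, where $W=O(p_jt_j)=O(\tau^{2-1/\alpha})$.

Now let $C<T'$, and put $a=|A|$ and $X=\tau^\alpha a^{1-\alpha}+\int_A\theta$. We have to show that $X>p_j(T-C)+W$. Let $z=\min\{1,T'-C\}$ and $\lambda'=\alpha(1-2\mu)^{\alpha-1}>\lambda$. By~\eqref{eq:floor}, all prices in $A$ are at least $\rho(1-2\mu)z$, so~\eqref{eq:tangent} gives $X\geq\lambda'\tau z^{1-1/\alpha}\geq\lambda'\tau z$. As $C\geq r_j$ and $T-r_j\geq1$, it follows that
\[
 p_j(T-C)\leq\lambda\tau z\leq(\lambda/\lambda')X.
\]
Since $A\subseteq[0,T']$, inequality~\eqref{eq:floor} also gives
\[
 X\geq\tau^\alpha a^{1-\alpha}+\rho(1-2\mu)\min\{1,a\}^2/2=\Omega\bigl(\tau^{2\alpha/(\alpha+1)}\bigr),
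\]
where we use the first term if $a\leq\tau^{\alpha/(\alpha+1)}$ and the second one otherwise. For $\alpha>1$ we have $2\alpha/(\alpha+1)<2-1/\alpha$. Hence $(1-\lambda/\lambda')X>W$ for small $\tau$, as required.
\end{description}
The claim now follows from Lemma~\ref{lem:price}.
\end{proof}

\subsection{Two players are not enough}

With two players, a single profile may be a deviation of player~1 from one equilibrium and of player~2 from another, and the charges have to deter both. This is a familiar obstacle in two-agent implementation~\cite{MR}.

\begin{theorem}\label{thm:two}
Consider two players with workloads $1$ and release times $0$. There is an $\eps>0$, depending only on $\alpha$, such that no $(1+\eps)$-budget balanced mechanism admits, for all priorities $p$, an equilibrium of social cost at most $(1+\eps)\OPT(p)$. This holds even if shares may be negative.
\end{theorem}
\begin{proof}
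Near the rectangle $Q=[1,2]\times[7,8]$ we have $E(\ell)=\ell_1^{1-\alpha}+(\ell_2-\ell_1)^{1-\alpha}$. For $\ell\in Q$ consider the priorities $p=-\nabla E(\ell)$, that is,
\[
 p_1+p_2=(\alpha-1)\ell_1^{-\alpha},\qquad p_2=(\alpha-1)(\ell_2-\ell_1)^{-\alpha}.
\]
They satisfy $p_1>p_2>0$. We claim that $\ell$ is the unique optimum for $p$. As $E$ is symmetric, any optimum $\ell'$ has $\ell'_1\leq\ell'_2$. Its durations satisfy $t_1\leq\ell'_1$ and $t_1+t_2\leq\ell'_2$. So its social cost is at least
\[
 (p_1+p_2)t_1+p_2t_2+t_1^{1-\alpha}+t_2^{1-\alpha},
\]
with equality only if both constraints are tight. This strictly convex function attains its minimum $\Phi_p(\ell)$ at $t=(\ell_1,\ell_2-\ell_1)$, which proves the claim.

Suppose that a mechanism as in the statement exists for every $\eps>0$. For one such mechanism, let $\ell$ and $\ell'$ be equilibria for priorities $p$ and $p'$. Player~1 can reach the profile $(\ell_1,\ell'_2)$ from $\ell'$, and player~2 can reach it from $\ell$. Hence
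\[
 b_1(\ell_1,\ell'_2)\geq b_1(\ell')+p'_1(\ell'_1-\ell_1),\qquad
 b_2(\ell_1,\ell'_2)\geq b_2(\ell)-p_2(\ell'_2-\ell_2).
\]
Adding these inequalities and using budget balance, we obtain
\begin{equation}\label{eq:step}
 b_1(\ell')-b_1(\ell)\leq(1+\eps)E(\ell_1,\ell'_2)-E(\ell)+p_2(\ell'_2-\ell_2)-p'_1(\ell'_1-\ell_1).
\end{equation}

Walk along the boundary of $Q$ through $(1,7),(1,8),(2,8),(2,7),(1,7)$ in steps of length $1/k$. For each of the $4k$ points take the priorities defined above, and an equilibrium that is within a factor $1+\eps$ of the optimum. When we sum~\eqref{eq:step} over the steps, the left sides cancel. Now let $\eps\to0$ with $k$ fixed. By Fact~\ref{fact:E} and uniqueness of the optima, the equilibria converge to the points of the walk. So, summing over the steps from $\ell$ to $\ell'$ of the walk itself,
\[
 0\leq\sum\Bigl(E(\ell_1,\ell'_2)-E(\ell)-\partial_2E(\ell)(\ell'_2-\ell_2)+\partial_1E(\ell')(\ell'_1-\ell_1)\Bigr).
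\]
A step in the second coordinate contributes $O(k^{-2})$, and a step in the first one contributes $E(\ell')-E(\ell)+O(k^{-2})$. Letting $k\to\infty$ gives
\[
 0\leq E(2,8)-E(1,8)+E(1,7)-E(2,7)=2\cdot6^{1-\alpha}-5^{1-\alpha}-7^{1-\alpha}.
\]
This contradicts the strict convexity of $t\mapsto t^{1-\alpha}$.
\end{proof}

\section{Final remarks}

\subsection{Computing the shares}

The shares of Theorem~\ref{thm:rebate} need only $n+1$ minimum energy schedules. Those of Theorem~\ref{thm:main} need the plans $y(v)$, which are nearly optimal solutions of the centralized problem. Our convergence bound counts rounds, and says nothing about the time needed to compute a share or a best response. We leave open whether the same guarantees can be obtained with shares computable in polynomial time.

\subsection{Simpler mechanisms}

\textsc{Voted Cost Sharing} is discontinuous, treats the players asymmetrically, and needs very precise deadlines. It would be interesting to know how efficient the equilibria of an exactly budget balanced mechanism can be if its shares are non-negative, continuous and anonymous. For two players, Theorems~\ref{thm:rebate} and~\ref{thm:two} show that under exact budget balance the best possible guarantee for the best equilibrium is a constant in $(1,2]$. Its value remains open.

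\end{document}
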